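# Singular-Kernel Neural Operators Capture Polynomial Space, and a Family of Non-Markovian 2BSDEs Is Complete for Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Furuya and Kratsios obtained polynomial scaling in the reciprocal accuracy $1/\varepsilon$ for certain families of BSDEs, using a neural operator (NO) whose layers integrate against the singular part of a Green's function. We determine what these layers contribute. We work in dimension $d\ge3$, with an efficiently computable domain, basis and kernel. Our notion of size controls the number of parameters and the logarithms of the largest weight and hidden value. We prove that a Hölder continuous operator on the unit Lipschitz ball, with uniformly Hölder outputs, has polynomial scaling *if and only if* it is computable from samples in polynomial space with polynomial advice. With at most $k$ singular layers, polynomial space is replaced by polynomial time with an oracle in level $k+1$ of the counting hierarchy.

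We then exhibit a stochastic family that uses this power in full. Consider second-order BSDEs with zero generator, scalar volatility in an interval $[\underline\sigma,\overline\sigma]$ with $0<\underline\sigma<\overline\sigma$, and bounded, Lipschitz, efficiently computable path-dependent terminal conditions. Their value processes have polynomial scaling. When the terminal conditions are double time averages, a bounded number of singular layers suffices for the initial value if and only if PSPACE lies in the corresponding non-uniform counting class. That inclusion would collapse the counting hierarchy.

## 1 Introduction

Neural operators approximate maps between function spaces, so that one model serves a whole family of equations. Universality says nothing about the size of that model. The central quantitative question is which operators can be approximated to accuracy $\varepsilon$ at size polynomial in $1/\varepsilon$, and how the answer depends on the architecture.

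### 1.1 The NO Approximation Landscape: From Examples to a Boundary

#### 1.1.1 Known Regimes: Exponential in General, Polynomial in Examples

Regularity alone does not prevent exponential size [LS, La]. Polynomial bounds are known for holomorphic maps and for many equations whose numerical schemes a network can emulate; see [KLM, LS], and [KBK] for a general emulation principle. Kovachki, Lanthaler and Mhaskar [KLM] introduced spaces of efficiently approximable operators and showed that their members can be learned from algebraically many samples. Those spaces are defined by approximation rates, so an intrinsic description is desirable.

In stochastic analysis, Furuya and Kratsios [FK] proved polynomial scaling for BSDEs that reduce, through a stochastic exponential, to a semilinear elliptic PDE with small data. Related results cover second-order BSDEs (2BSDEs) associated with elliptic PDEs [FKPR] and convex monotone semigroups [BSS]. Each rests on a finite-dimensional Markovian representation.

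#### 1.1.2 The Gap: Does the Singular Kernel Move the Boundary?

The programme of [FK] is to identify polynomial scaling regimes, and to find stochastic structures aligned with the inductive bias of particular architectures. Their distinctive layer integrates against the singular part of a Green's function. An upper bound cannot show that this layer is needed. Two questions remain. Exactly which operators have polynomial scaling with it? Is there a natural stochastic family for which it matters?

### 1.2 Main Contribution: The Exact Regime and a Complete Stochastic Family

Theorem 3 answers the first question for Hölder continuous operators on the Lipschitz ball with uniformly Hölder outputs, under Assumption 1 and the size convention of Definition 2.

| Architecture | Polynomial scaling is equivalent to computability in |
|---|---|
| Ordinary network on point samples | $\mathsf P/\mathrm{poly}$ |
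| Finite-rank integral layers | $\mathsf P^{\mathsf{PP}}/\mathrm{poly}$ |
| In addition, $k$ singular layers | $\mathsf P^{\mathsf C_{k+1}\mathsf P}/\mathrm{poly}$ |
| Any number of singular layers | $\mathsf{PSPACE}/\mathrm{poly}$ |

The first two rows are baselines; our contribution lies in the last two. One integral counts one exponentially large set. We show that one singular layer evaluates exponentially many such majorities at once, and leaves the answers where the next singular layer can use them.

For the second question, consider
$$
V(f)=\sup_{P}\ \mathbb E_P\int_0^1\!\!\int_0^1 f\big(t,t',\varpi(X_t),\varpi(X_{t'})\big)\,dt\,dt' . \tag{1}
$$
Here $P$ ranges over martingale laws with volatility in $[\underline\sigma,\overline\sigma]$, where $0<\underline\sigma<\overline\sigma$, and $\varpi$ truncates to $[-1,1]$. This convex, $1$-Lipschitz functional is the initial value of a non-Markovian 2BSDE. It has polynomial scaling with singular layers (Theorem 1). Unless the counting hierarchy collapses, no fixed number of them suffices, even for inputs with any prescribed finite smoothness (Theorem 2).

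**Closest earlier work.** Links between ordinary networks and Boolean circuits are classical; see [VRPS]. The link between integration and counting is due to Friedman [Fr], and was extended to Poisson's equation in [KSZ]. Hardness of computing with a given network is studied in [FGZ]. Games against nature [Pa] and compound options [BP] are known sources of PSPACE-hardness; there the game or contract is part of the input. In (1), the dynamics and the form of the contract are fixed, and only a function of four variables varies. Our proofs also use $\mathsf{IP}=\mathsf{PSPACE}$ [Sh], Dolinsky's scheme [Do], folding maps [Te], a median of shifted roundings in the spirit of [LSYZ], and the corrector method from periodic homogenization.

### 1.3 Organization of Paper

Section 2 fixes the assumptions and Section 3 the architecture. Section 4 states the results. Examples and limitations follow in Sections 5 and 6. Section 7 contains the proofs.

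## 2 Preliminaries

### 2.1 Notation

Fix a bounded Lipschitz domain $\mathcal D\subset\mathbb R^d$ with $d\ge3$ and $0\in\mathcal D$. For $0<\alpha\le1$, the space $C^{r,\alpha}$ consists of restrictions to $\overline{\mathcal D}$ of functions in $C^{r,\alpha}(\mathbb R^d)$. Let $\mathbb B$ be the set of $1$-Lipschitz functions $\overline{\mathcal D}\to[-1,1]$. Let $\mathbb B_s\subset\mathbb B$ consist of those $C^s$ functions whose partial derivatives through order $s$ are bounded by one.

We write
$$\operatorname{ReQU}(y)=(y_+)^2,\qquad \operatorname{clip}(y,b)=\max\{-b,\min\{y,b\}\},\qquad\varpi(y)=\operatorname{clip}(y,1).$$
Constants $C,c>0$ and polynomial bounds $\operatorname{poly}(\cdot)$ depend only on the fixed data.

A function on a bounded set is *effective* if, for every $m$, a Boolean circuit of size $\operatorname{poly}(m)$ evaluates it within $2^{-m}$ at those points of its domain whose coordinates lie in $2^{-m}\mathbb Z$. A family indexed by strings of length $p$ is *uniformly effective* if one circuit of size $\operatorname{poly}(m,p)$ does this with the index as an extra input.

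### 2.2 Structural Assumptions

#### 2.2.1 Structure for the Architecture

The following holds throughout.

**Assumption 1.**

(a) The function $\operatorname{dist}(\cdot,\mathcal D^c)$ is effective on a cube containing $\mathcal D$.

(b) The basis functions $\varphi_1,\varphi_2,\ldots$ satisfy $\|\varphi_n\|_\infty+\operatorname{Lip}\varphi_n\le2^{\operatorname{poly}(n)}$. They are effective with circuit size $\operatorname{poly}(m,n)$, and their linear span contains the affine functions on $\mathcal D$.

(c) The kernel $\Phi$ is effective off the diagonal of $\overline{\mathcal D}^{\,2}$, and
$$
|\Phi(x,y)|\le C|x-y|^{2-d},\qquad |\Phi(x,y)-\Phi(x',y')|\le C\,\frac{|x-x'|+|y-y'|}{|x-y|^{d-1}}, \tag{2}
$$
the latter whenever $|x-x'|+|y-y'|\le|x-y|/2$. Moreover, $\Phi(x,y)\ge c|x-y|^{2-d}$ for distinct $x,y$ near the origin.

We set $K_\Phi v(x)=\int_{\mathcal D}\Phi(x,y)v(y)\,dy$.

For $n$ a large power of two, put
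$$Z_n=\{z\in n^{-1}\mathbb Z^d:\operatorname{dist}(z,\mathcal D^c)\ge1/n\}.$$
Every point of $\overline{\mathcal D}$ is within $C/n$ of $Z_n$. An *$n$-table* of a possibly vector-valued function $f$ is an array $(A_z)_{z\in Z_n}$ with entries in $2^{-n}\mathbb Z$ and $|A_z-f(z)|_\infty\le2^{1-n}$.

#### 2.2.2 Structure for 2BSDEs

Fix $0<\underline\sigma<\overline\sigma$. Let $\mathcal P$ be the set of laws on $C([0,1])$ under which the canonical process $X$ is a martingale with $X_0=0$ and $d\langle X\rangle_t/dt\in[\underline\sigma^2,\overline\sigma^2]$.

**Assumption 2.** We have $[-1,1]^d\subset\mathcal D$. The terminal condition $\Psi:\mathbb B\times C([0,1])\to[-1,1]$ is Lipschitz for the uniform norms. For some $\kappa>0$, circuits of size $\operatorname{poly}(n)$ compute $\Psi(f,\omega)$ within $Cn^{-\kappa}$ from any $n$-table of $f$ and the vertices of $\omega$, whenever $\omega$ is a polygon with vertices $\omega(i/n)\in2^{-n}\mathbb Z\cap[-n,n]$.

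With $(\omega\otimes_tX)_{t'}=\omega_{t'\wedge t}+X_{(t'-t)_+}$, define
$$
\mathcal V(f,t,\omega)=\sup_{P\in\mathcal P}\mathbb E_P\Psi(f,\omega\otimes_tX),\qquad Y^f_t(\omega)=\mathcal V(f,t,\omega). \tag{3}
$$
This conditional $G$-expectation is the first component of the solution of the 2BSDE
$$Y_t=\Psi(f,X)-\int_t^1Z_{t'}\,dX_{t'}+K_1-K_t,$$
where $K$ is nondecreasing and minimal [STZ]. Only (3) is used below.

### 2.3 Background on Complexity Classes

Put $\mathcal O_{-1}=\mathsf P$, $\mathcal O_k=\mathsf{PP}^{\mathcal O_{k-1}}$ for $k\ge0$, and $\mathcal O_\infty=\mathsf{PSPACE}$. For finite $k$, the class $\mathcal O_k=\mathsf C_{k+1}\mathsf P$ is a level of the counting hierarchy. An *$O$-circuit* is a Boolean circuit with additional gates deciding the language $O$. Its size is its number of wires. We identify bits with signs when convenient.

We use three standard facts; see [AB] for background.

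**(F1) Majority formulas** [Wa, To]. Given a circuit $F:\{\pm1\}^{m(k+1)}\to\{\pm1\}$, put $T_k=F$ and
$$
T_{j-1}(w)=\operatorname{sgn}\Big(\sum_{v\in\{\pm1\}^m}T_j(wv)-1\Big),\qquad 1\le j\le k. \tag{4}
$$
The expression in parentheses is odd, and is positive exactly when there is a strict majority of $+1$'s. If $O\in\mathcal O_k$ with $0\le k<\infty$, then for each $p$ there are $m>p$ and $F$, both polynomially bounded in $p$, such that for $u\in\{\pm1\}^p$,
$$
u\in O\iff\sum_{v\in\{\pm1\}^{m-p}}T_0(uv)-1>0. \tag{5}
$$
For $O\in\mathsf{PSPACE}$ the same holds with $k=\operatorname{poly}(p)$. Indeed, quantified Boolean formulas are complete, and AND and OR are the strict majorities of $(b,b',1,-1)$ and $(b,b',1,1)$. A constant entry is obtained by making $F$ constant on a subtree. Dummy bits equalize block lengths.

**(F2) Exponential sums.** If an integer-valued function $F(u,v)$ is computable in polynomial time with an oracle in $\mathcal O_{k-1}$, then its sum over all $v$ of a given polynomial length is computable in polynomial time with an oracle in $\mathcal O_k$. This is the relativized identity $\mathsf P^{\#\mathsf P}=\mathsf P^{\mathsf{PP}}$.

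**(F3) Interactive proofs** [Sh]. Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/3$.

**Definition 1.** An operator $\mathcal G$ on a set $\mathcal K$ of continuous functions is *$\mathcal O_k$-computable* if there are $O\in\mathcal O_k$, $\kappa>0$ and $O$-circuits of size $\operatorname{poly}(n)$ that map every $n$-table of every $f\in\mathcal K$ to an array uniformly within $Cn^{-\kappa}$ of $(\mathcal Gf(z))_{z\in Z_n}$.

For $k=\infty$, this is computability in polynomial space with polynomial advice.

## 3 A Neural Operator With Singular Layers

### 3.1 The Deterministic Build

We use the convolutional NO of [FK], without domain lifting.

**Definition 2.** Starting from $v_0=f\in C(\overline{\mathcal D})^{d_0}$, a NO computes
$$
v_{l+1}=\operatorname{ReQU}(\mathcal A_lv_l)+W_s^{(l)}v_l\quad(0\le l<L),\qquad\Gamma(f)=v_{L+1}=\mathcal A_Lv_L,
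$$
where the activation acts componentwise, the output is scalar, and
$$
\mathcal A_lv=W^{(l)}v+\sum_{i,j\le N}C^{(l)}_{ij}\langle\varphi_j,v\rangle\varphi_i+C^{(l)}K_\Phi v+\sum_{i\le N}b_i^{(l)}\varphi_i .
$$
Its *Green depth* is the number of $l$ with $C^{(l)}\ne0$. It has *size at most $S$ on $\mathcal K$* if $L$, $N$ and the width are at most $S$, and all weights and all $\|v_l\|_\infty$, for $f\in\mathcal K$, are bounded by $2^S$.

A network of *Green depth $-1$* is an ordinary ReQU network with skip connections applied to $(x,f(z_1),\ldots,f(z_N))$, for fixed sensors $z_i\in\mathcal D$. Its size is defined in the same way.

An operator $\mathcal G$ has *polynomial scaling in $C^r$ at Green depth $k$* if, for every $0<\varepsilon<1$, some network of Green depth at most $k$ and size $\operatorname{poly}(1/\varepsilon)$ on $\mathcal K$ satisfies
$$\sup_{f\in\mathcal K}\|\Gamma(f)-\mathcal Gf\|_{C^r}\le\varepsilon.$$
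The value $k=\infty$ imposes no restriction. Functionals are regarded as operators with constant outputs, with $r=0$.

### 3.2 The 2BSDE Build

Our stochastic adapter supplies the observed path as an input channel. For a NO $\Gamma$ with three input channels, put
$$
\omega^{[t]}(x)=\arctan\omega\big(t\wedge(x_1)_+\big),\qquad \widehat Y^f_t=\varpi\big(\Gamma(f,X^{[t]},t)(0)\big), \tag{6}
$$
where the third channel is the constant function $t$. The process $\widehat Y^f$ is continuous and adapted.

## 4 Main Results

### 4.1 Simultaneously Solving Families of Non-Markovian 2BSDEs

**Theorem 1 (Polynomial Scaling for Non-Markovian 2BSDEs).** *Under Assumptions 1 and 2, for every $0<\varepsilon<1$ there is a NO $\Gamma$, of size $\operatorname{poly}(1/\varepsilon)$ on the set of all inputs occurring in (6), such that*
$$
\sup_{f\in\mathbb B}\ \sup_{P\in\mathcal P}\ \mathbb E_P\Big[\sup_{0\le t\le1}|\widehat Y_t^f-Y_t^f|\Big]\le\varepsilon .
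$$
*The functional $f\mapsto Y_0^f$ has polynomial scaling on $\mathbb B$ at Green depth $\infty$.*

**Theorem 2 (Double Averages Are Complete).** *Suppose Assumption 1 holds with $d=4$ and $[-1,1]^4\subset\mathcal D$. Fix any $0<\underline\sigma<\overline\sigma$ and integers $s\ge1$, $k\ge-1$. Let $V$ be the functional (1). The following are equivalent.*

*(a) $V$ has polynomial scaling on $\mathbb B_s$ at Green depth $k$.*

*(b) $\mathsf{PSPACE}\subseteq\mathsf P^{\mathcal O_k}/\mathrm{poly}$.*

*(c) Every operator as in Theorem 3(ii) with polynomial scaling at Green depth $\infty$ also has polynomial scaling at Green depth $k$.*

*Quantitatively, for each $O\in\mathsf{PSPACE}$ there are $C$ and $O'\in\mathcal O_k$ with the following property. Any network of Green depth at most $k$ and size $S$ on $\mathbb B_s$ that approximates $V$ there within $(2p)^{-C}$ yields an $O'$-circuit of size $\operatorname{poly}(p,S)$ deciding $O$ on $\{0,1\}^p$.*

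Statement (b) implies $\mathsf{PSPACE}=\mathcal O_{k+2}$. This is the Karp–Lipton argument: guess an oracle circuit for quantified Boolean formulas, and check with a universal quantifier that it obeys the recursion defining truth.

### 4.2 Characterizing the Polynomial Scaling Regime

**Theorem 3 (Green Depth Is Counting Depth).** *Suppose Assumption 1 holds. Let $r\in\{0,1\}$ and $k\in\{-1,0,1,\ldots,\infty\}$. Let $\mathcal K$ be bounded in $(C^{0,\alpha})^{d_0}$, and let $\mathcal G$ map $\mathcal K$ into a bounded subset of $C^{r,\alpha}$.*

*(i) If $\mathcal G$ is $\mathcal O_k$-computable, then it has polynomial scaling in $C^r$ at Green depth $k$.*

*(ii) If $\mathcal K=\mathbb B^{d_0}$ and $\mathcal G$ is Hölder continuous for the uniform norms, then the converse holds.*

For the operators in (ii), each regime is therefore the same for all kernels and bases satisfying Assumption 1. The kernel need not be related to the equation being solved.

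## 5 Examples: When the Assumptions Hold

### 5.1 Examples of Architectures

Balls and cubes satisfy Assumption 1(a).

Sufficiently smooth Daubechies wavelets, ordered by scale, satisfy (b). Their scaling functions reproduce affine functions, and the refinement equation gives their dyadic values through products of fixed matrices. Trigonometric monomials, ordered by frequency and supplemented by the coordinate functions, also qualify.

The Newtonian kernel $c_d|x-y|^{2-d}$ satisfies (c). So does the fundamental solution of $-\operatorname{tr}(\gamma D^2)$ for any constant positive definite matrix $\gamma$.

### 5.2 Examples of Terminal Conditions

The double average in (1) satisfies Assumption 2. It is bounded and Lipschitz. The polygons in that assumption are $2n^2$-Lipschitz, so a Riemann sum of mesh $n^{-3}$ using nearest table entries has error $O(1/n)$. The same applies to averages over any fixed number of times, with $d$ enlarged accordingly.

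Both volatility uncertainty and the second time variable matter in Theorem 2.

- If $\underline\sigma=\overline\sigma$, then $V$ integrates $f$ against a fixed probability measure, and a quadrature rule suffices.
- For a single average $\int_0^1f(t,0,\varpi(X_t),0)\,dt$, round the steps in the scheme (11) below to multiples of $n^{-2}$. Dynamic programming then runs over polynomially many pairs of time and position.

In both cases Theorem 3(i) gives polynomial scaling at Green depth $-1$.

## 6 Discussion

### 6.1 Size and Evaluation Cost

Our networks use exponentially fine spatial scales, so they are statements about expressivity. Theorem 2 shows that this cannot be repaired by sampling on a mesh of polynomial size, unless $\mathsf{PSPACE}\subseteq\mathsf P/\mathrm{poly}$. A polynomial parameter count for a continuum NO thus need not give a polynomial evaluation cost.

The quantitative statement also gives a conditional curse of parametric complexity for an explicit functional. If some PSPACE language requires circuits of size $\exp(p^c)$ for all large $p$, then ordinary networks for (1) require size $\exp(\varepsilon^{-c'})$ for some $c'>0$ and all small $\varepsilon$.

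### 6.2 Scope

The lower bounds are conditional. By the equivalence in Theorem 2, removing the condition would separate complexity classes. We make no claim about networks whose weights or hidden values exceed $2^{\operatorname{poly}(1/\varepsilon)}$. Theorem 1 concerns $Y$ on a fixed horizon and does not approximate $Z$. We have not optimized the exponents.

## 7 Proofs

We treat the deterministic characterization first and the stochastic family second.

### 7.1 Realizing Oracle Circuits by Neural Operators

#### 7.1.1 Programs

A *program* is a finite list of continuous functions on $\overline{\mathcal D}$, called registers. It starts with $1,x_1,\ldots,x_d$ and the input channels. Each later register is obtained from earlier ones by a linear combination, a positive part, a product of two registers, an integral over $\mathcal D$ (viewed as a constant function), or an application of $K_\Phi$. We call the last a *Green step*.

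Absolute values, minima, maxima, clipping and Boolean gates on exact bits need only linear combinations and positive parts.

**Lemma 1.** *Suppose a program has at most $S$ steps, including $k$ Green steps, and its coefficients and registers are bounded by $2^S$ for inputs in $\mathcal K$. Then a NO of Green depth at most $k$ and size $\operatorname{poly}(S)$ on $\mathcal K$ holds all registers, within $2^{-S}$, in its last hidden layer. Registers obtained by pointwise operations from integrals and constants are represented by constant functions.*

*Proof.* As in [FK], skip connections preserve registers and form linear combinations. The identities
$$y^2=\operatorname{ReQU}(y)+\operatorname{ReQU}(-y),\qquad 4yy'=(y+y')^2-(y-y')^2$$
give exact products. With $y'=1$, they let any preactivation pass through two layers unchanged. Biases supply affine functions. Writing $1=\sum_ic_i\varphi_i$ gives
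$$\int_{\mathcal D}v=\sum_{i,j}c_ic_j\langle\varphi_j,v\rangle\varphi_i.$$
Each Green step uses one singular layer.

Replace every positive part $y_+$ by
$$\frac{\operatorname{ReQU}(y+\eta)-\operatorname{ReQU}(y)}{2\eta},$$
which differs from it by at most $\eta/2$ on $\mathbb R$. The NO executes this modified program exactly, so the stated registers remain constant. While errors are at most one, each step amplifies them by at most $2^{O(S)}$. Hence $\eta=2^{-CS^2}$ suffices. ∎

#### 7.1.2 One Singular Layer Evaluates a Level of Majorities

**Lemma 2.** *Let $F$ and $T_0$ be as in (4). There is an input-independent program, with $k$ Green steps and no products, that produces registers*
$$
B_0=\sum_{w\in\{\pm1\}^m}\psi_w,\qquad U_0=\sum_{w\in\{\pm1\}^m}T_0(w)\psi_w,\qquad b_1,\ldots,b_m .
$$
*The $\psi_w$ are translates of one function with values in $[0,1]$, and have disjoint supports in $\mathcal D$. On $\operatorname{supp}\psi_w$ we have $b_i=w_i$. The number of steps, the logarithm of the largest coefficient, and $\log(1/\int\psi_w)$ are at most $\operatorname{poly}(m,k,\operatorname{size}F)$.*

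*Proof.* **Step 1: addresses.** Let $\theta=\theta_02^{-m(k+2)}$, where the constant $\theta_0\le1/8$ is chosen below. For $0\le j\le k$ and $1\le i\le m$, put
$$
\rho_j=\theta^{2j+1},\qquad\lambda_{j,i}=2^{-i}\theta\rho_j,\qquad\delta_j=\lambda_{j,m},\qquad\ell_j=\theta^3\rho_j .
$$
Starting from $t_{-1}=x_1$, compute
$$
t_{j,0}=t_{j-1}-\rho_j,\qquad t_{j,i}=|t_{j,i-1}|-\lambda_{j,i},\qquad t_j=t_{j,m}.
$$
A word of *level $j$* is an element $w\in\{\pm1\}^{m(j+1)}$. Let $\pi(w)$ be the product of its signs. Define $p_\emptyset=0$ and
$$
p_{wv}=p_w+\pi(w)\Big(\rho_j+\sum_{i=1}^mv_1\cdots v_i\lambda_{j,i}\Big)\qquad(wv\text{ of level }j).
$$
We claim that, for $|y|\le\delta_j/2$,
$$
t_j(x)=y\iff x_1=p_w+\pi(w)y\ \text{ for some }w\text{ of level }j. \tag{7}
$$
Moreover, the signs of the $t_{j',i-1}$, for $j'\le j$, then spell $w$, and their moduli are at least $\delta_j/2$.

To see this, invert each fold as $t_{j,i-1}=v_i(\lambda_{j,i}+t_{j,i})$. Backward induction from $t_{j,m}=y$ gives $|t_{j,i}|\le\lambda_{j,i}-\delta_j/2$ for $i\ge1$. Thus $\lambda_{j,i}+t_{j,i}\ge\delta_j/2$, and every choice of the signs $v_i$ is consistent. Finally, $|t_{j-1}|\le2\rho_j\le\delta_{j-1}/2$ when $j\ge1$, so induction on $j$ proves the claim. Since $x_1$ determines $w$, distinct points $p_w$ of level $j$ are at least $\delta_j$ apart.

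Let $\psi(x)=(1-|x|_1)_+$. For $w$ of level $j$, put $\psi_w(x)=\psi((x-p_we_1)/\ell_j)$. Since $\ell_j<\delta_j/2$, (7) gives
$$
B_j:=\Big(1-\frac{|t_j|+|x_2|+\cdots+|x_d|}{\ell_j}\Big)_+=\sum_{w\text{ of level }j}\psi_w .
$$
All supports lie within $3\theta$ of the origin. For small $\theta_0$, this ball lies in $\mathcal D$ and the lower bound on $\Phi$ holds on it.

The registers $\varpi(2t_{j,i-1}/\delta_k)$ read the address bits exactly on these supports. Those with $j=0$ are the $b_i$. Apply $F$ to the address registers and clip the result at $B_k$. This produces $U_k$, where
$$U_j=\sum_{w\text{ of level }j}T_j(w)\psi_w.$$

**Step 2: from $U_j$ to $U_{j-1}$.** Fix $w$ of level $j-1$ and $x\in\operatorname{supp}\psi_w$. Then $|x-p_we_1|\le\ell_{j-1}=\theta\rho_j$. Put $c_w=(p_w+\pi(w)\rho_j)e_1$. We have $\rho_j/2\le|x-c_w|\le2\rho_j$, so
$$\Phi(x,c_w)\ge c_1\rho_j^{2-d}.$$

The supports of the children $\psi_{wv}$ lie within $2\theta\rho_j$ of $c_w$. By (2), for $y$ in these supports,
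$$|\Phi(x,y)-\Phi(x,c_w)|\le C\theta\rho_j^{2-d}.$$
Every other support of level $j$ is at distance at least
$$\delta_{j-1}-3\rho_j\ge2^{-m-1}\rho_j/\theta$$
from $x$. Since $d\ge3$, we have $|\Phi(x,y)|\le C2^m\theta\rho_j^{2-d}$ there. There are at most $2^{m(k+1)}$ supports. Consequently,
$$
\frac{K_\Phi(U_j-2^{-m}B_j)(x)}{\ell_j^d\int\psi}=\Phi(x,c_w)\Big(\sum_vT_j(wv)-1\Big)+E,\qquad|E|\le C_12^{m(k+2)}\theta\rho_j^{2-d}. \tag{8}
$$
The constants $c_1,C_1$ depend only on $\Phi$ and $d$. Choose $\theta_0\le c_1/(2C_1)$.

The parenthesis in (8) is an odd integer. The left side therefore has sign $T_{j-1}(w)$ and modulus at least $c_1\rho_j^{2-d}/2$. Divide it by this last number and clip at $B_{j-1}$. The result is exactly $U_{j-1}$, including off the supports, where $B_{j-1}=0$.

After $k$ repetitions we have $U_0$. All coefficients are bounded by $\theta^{-O(k+1)}$, which gives the size bounds. ∎

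#### 7.1.3 From Functions to Bits

**Proposition 3.** *Fix $k$, $O\in\mathcal O_k$, $d_0$ and $\alpha$. Let $\mathcal C$ be an $O$-circuit mapping tables to lists of dyadic numbers $\mathcal C_i$. There is a network of Green depth at most $k$, with size $\operatorname{poly}(n,\operatorname{size}\mathcal C)$ on $\{\|f\|_\infty\le n\}$, whose last hidden layer contains constant functions $\widehat y_i$ with the following property. If $\|f\|_{C^{0,\alpha}}\le n$, then $\widehat y_i$ is within $2^{-n}$ of the convex hull of*
$$\{\mathcal C_i(A):A\text{ is an }n\text{-table of }f\}.$$

*Proof.* **Sampling.** Put $\lambda=(2^{-n}/n)^{1/\alpha}$. For $z\in Z_n$, integrate $f(x)\psi((x-z)/\lambda)$ and divide by $\lambda^d\int\psi$. This gives $M=d_0|Z_n|$ constants $y_1,\ldots,y_M$, each within $2^{-n}$ of the corresponding sample. If $k=-1$, use the sensors directly.

**Rounding.** For $j=0,\ldots,2M$, let
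$$\xi_{i,j}=2^ny_i+\frac j{2M+1},\qquad\delta=\frac1{4M+2}.$$
Call $j$ *good* if every $\xi_{i,j}$ is at distance at least $\delta$ from $\mathbb Z$. Each $i$ excludes at most one $j$, so at least $M+1$ shifts are good.

The array $(2^{-n}\lfloor\xi_{i,j}\rfloor)_i$ is an $n$-table of $f$. For good $j$, its bits can be extracted exactly. Add a fixed integer to make $\xi$ positive. Then, from the highest binary place $l$ down to $l=0$, set
$$b=\min\{1,(\xi-2^l)_+/\delta\},\qquad\xi\leftarrow\xi-2^lb.$$

**The circuit.** Run a copy of $\mathcal C$ for each shift. If $k=-1$, replace oracle gates by ordinary circuits. Otherwise, pad the oracle language so that all queries have the same length $p$. Take the formula in (F1) and execute Lemma 2 *once*.

For a query $u\in\{\pm1\}^p$ held in constant registers, put
$$\chi_u=\Big(1-\sum_{i\le p}|b_i-u_i|\Big)_+.$$
On $\operatorname{supp}\psi_w$, this is one if $w$ begins with $u$ and zero otherwise. Hence
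$$
\frac1{\ell_0^d\int\psi}\int_{\mathcal D}\operatorname{clip}\big(U_0-2^{p-m}B_0,\,2\chi_u\big)=\sum_vT_0(uv)-1 .
$$
By (5), applying $\varpi$ answers the query exactly. No further Green step is used, however many adaptive queries occur.

**The median.** For each output, take the median of the $2M+1$ results by a sorting network. More than half lie in the required interval, so the median does too.

Products occur only during sampling. Thus all registers, including those of bad shifts, are bounded by $2^{\operatorname{poly}(n,\operatorname{size}\mathcal C)}$ whenever $\|f\|_\infty\le n$. Lemma 1 completes the proof. For $k=-1$, only its pointwise steps are used. ∎

### 7.2 Evaluating Neural Operators by Oracle Circuits

**Proposition 4.** *For each $k$ there is $O\in\mathcal O_k$ with the following property. Let $(f_u)$ be a uniformly effective family in $\mathbb B^{d_0}$, indexed by strings of length $p$. Let $\Gamma$ have Green depth at most $k$ and size at most $S$ on this family. For each $z\in\mathcal D$, an $O$-circuit of size $\operatorname{poly}(p,S)$ computes $u\mapsto\Gamma(f_u)(z)$ within $2^{-S}$.*

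*Proof.* **Discretization.** Split the integral for $K_\Phi v(x)-K_\Phi v(x')$ at $|x-y|=2|x-x'|$. Then (2) gives
$$\|K_\Phi v\|_\infty+\operatorname{Lip}K_\Phi v\le C\|v\|_\infty.$$
All preactivations are bounded by $2^{\operatorname{poly}(S)}$. Induction over the layers therefore gives $\operatorname{Lip}v_l\le2^{\operatorname{poly}(S)}$.

Let $h=2^{-m}$. Let $D_h$ consist of the points of $h\mathbb Z^d$ whose distance to $\mathcal D^c$, computed within $h$, exceeds $(d+1)h$. The cells $y+[0,h)^d$, for $y\in D_h$, lie in $\mathcal D$ and cover it up to measure $O(h)$. Replace inner products by Riemann sums on $D_h$, and $K_\Phi$ by
$$
K_hv(x)=h^d\sum_{y\in D_h,\ |x-y|\ge2dh}\Phi(x,y)v(y),\qquad x\in D_h .
$$
The omitted set $E$ has measure $O(h)$, and $\int_E|x-y|^{2-d}dy\le C|E|^{2/d}$. On retained cells, use (2) and the integrability of $|x-y|^{1-d}$. This yields
$$
|K_hv|\le C\|v\|_\infty,\qquad|K_hv-K_\Phi v|\le Ch^{2/d}(\|v\|_\infty+\operatorname{Lip}v). \tag{9}
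$$

Round weights, inputs, basis values, kernel values and layer outputs to accuracy $O(h)$. Clip layer outputs at $2^S$, and call the results $\widetilde v_l$. By (9), the errors $e_l=\max_{D_h}|\widetilde v_l-v_l|$ satisfy
$$e_0\le Ch,\qquad e_{l+1}\le2^{\operatorname{poly}(S)}(e_l+h^{2/d}).$$
Replace $z$ by a point of $D_h$ at distance $O(h)$. A choice $m=\operatorname{poly}(S)$ gives total error at most $2^{-S}$. For $k=-1$, round the sensors as well; only ordinary arithmetic remains.

**Complexity.** Regard $u$, the rounded weights, and the circuits for the domain, basis, kernel and inputs as data of length $\operatorname{poly}(p,S)$. Call the discrete inner products with the basis functions *moments*. There are $\operatorname{poly}(S)$ of them.

Let $k\ge0$ be finite. We claim that, given the moments of the earlier layers, $\widetilde v_l(x)$ is computable in polynomial time with an oracle in $\mathcal O_{j-1}$ if at most $j$ singular layers precede it. For $j=0$, the computation is pointwise. For $j\ge1$, run through the layers at the point $x$. Each required value $K_h\widetilde v_{l'}(x)$ is an exponential sum, and at most $j-1$ singular layers precede $\widetilde v_{l'}$. The induction hypothesis and (F2) prove the claim.

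Each moment is now an exponential sum of terms computable with an oracle in $\mathcal O_{k-1}$. By (F2), a machine with an oracle in $\mathcal O_k$ computes the moments in order, and then the output.

For $k=\infty$, evaluate recursively and accumulate each sum term by term. The recursion has depth $O(S)$ and uses polynomial space per level. The output bits are therefore decided by a PSPACE language.

In either case, convert the oracle machine to a circuit and hard-wire all data except $u$. ∎

### 7.3 Completion of the Proof of Theorem 3

**(i)** We may assume $\kappa\le1$ in Definition 1. Put $g=\mathcal Gf$, extended to $\mathbb R^d$ with bounded $C^{r,\alpha}$ norm. Proposition 3 supplies constants $\widehat y_z=g(z)+O(n^{-\kappa})$ for $z\in Z_n$.

Let $h$ be a power of two in $[n^{-\kappa/2},2n^{-\kappa/2})$. Let $(\mathcal N_i)$ be the tensor quadratic B-splines of mesh $h$ whose supports meet $\overline{\mathcal D}$. They sum to one there, have bounded overlap, and satisfy $|\nabla\mathcal N_i|\le C/h$. Since $\mathcal D$ is Lipschitz, we can choose $z_i$ within $Ch$ of $\operatorname{supp}\mathcal N_i$ such that $z_i,z_i+he_1,\ldots,z_i+he_d\in Z_n$. Set
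$$
P_i(x)=\widehat y_{z_i}+\sum_{l=1}^d\frac{\widehat y_{z_i+he_l}-\widehat y_{z_i}}h\,(x-z_i)_l .
$$
The data errors are $O(h^2)$. Hence $P_i-g=O(h^{r+\alpha})$ on $\operatorname{supp}\mathcal N_i$, and $\nabla(P_i-g)=O(h^\alpha)$ there if $r=1$. It follows that
$$
\Big\|\sum_i\mathcal N_iP_i-g\Big\|_{C^r}\le Ch^\alpha. \tag{10}
$$
A univariate quadratic B-spline is a linear combination of four ReQU units, and products are exact. So the function in (10) is realized exactly by polynomially many further layers, none singular. Take $n=\operatorname{poly}(1/\varepsilon)$.

**(ii)** Given an $n$-table $A$ of $f\in\mathbb B^{d_0}$, define componentwise
$$f_A(x)=\varpi\Big(\min_{z\in Z_n}\big(A_z+|x-z|\big)\Big).$$
This is a uniformly effective family in $\mathbb B^{d_0}$, and $\|f_A-f\|_\infty\le C/n$. Choose a network of Green depth at most $k$, size $\operatorname{poly}(n)$ and accuracy $1/n$. Proposition 4 computes all values $\Gamma(f_A)(z)$, for $z\in Z_n$, within $1/n$. If $\vartheta\le1$ is a Hölder exponent of $\mathcal G$, these approximate $\mathcal Gf(z)$ within $Cn^{-\vartheta}$. ∎

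### 7.4 Proof of Theorem 1

We use Dolinsky's estimate [Do, Theorem 2.2]. For bounded Lipschitz $\Xi:C([0,1])\to\mathbb R$,
$$
\Big|\sup_{P\in\mathcal P}\mathbb E_P\Xi(X)-\sup_M\mathbb E\,\Xi(M)\Big|\le Cn^{-1/8}. \tag{11}
$$
The second supremum is over polygons with $M_0=0$ and $M_{i/n}-M_{(i-1)/n}=\sigma_i\epsilon_i/\sqrt n$. The $\epsilon_i$ are independent fair signs, and $\sigma_i\in[\underline\sigma,\overline\sigma]$ is a function of $\epsilon_1,\ldots,\epsilon_{i-1}$. The constant depends on $\Xi$ only through its bound and Lipschitz constant [Do, Section 5].

Write $\|\omega\|_{1/3}$ for the Hölder seminorm. The Burkholder–Davis–Gundy inequality and Kolmogorov's criterion give $\sup_P\mathbb E_P\|X\|_{1/3}<\infty$.

Suppose $\omega_0=0$ and $\|\omega\|_{1/3}\le n^{1/6}$. From an $n$-table of $(f,\omega^{[t]},t)$, a circuit of polynomial size extracts:

- an $n$-table of $f$;
- a time $t'\in n^{-1}\mathbb Z\cap[0,1]$ with $|t-t'|\le2/n$;
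- by applying the tangent, a polygon $\omega'$ with vertices in $2^{-n}\mathbb Z$ and $\|\omega'-\omega(t\wedge\cdot)\|_\infty\le Cn^{-1/6}$.

Then
$$
\|\omega\otimes_tX-\omega'\otimes_{t'}X\|_\infty\le Cn^{-1/6}+Cn^{-1/3}\|X\|_{1/3},
$$
so $|\mathcal V(f,t,\omega)-\mathcal V(f,t',\omega')|\le Cn^{-1/6}$.

Apply (11) to $\Xi=\Psi(f,\omega'\otimes_{t'}\cdot)$. Round the step sizes to multiples of $2^{-n}$, which changes every path by at most $n2^{-n}$. The resulting value is that of a tree of depth $2n$, alternating maxima over step sizes with averages over signs. Assumption 2 evaluates its leaves within $Cn^{-\kappa}$. Depth-first evaluation uses polynomial space.

Thus a circuit of size $\operatorname{poly}(n)$ with PSPACE gates computes $\mathcal V(f,t,\omega)$ within $Cn^{-\kappa'}$, where $\kappa'=\min\{\kappa,1/8\}$. Apply Proposition 3 with $\alpha=1/3$. Since $|Y^f|,|\widehat Y^f|\le1$,
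$$
\mathbb E_P\sup_t|\widehat Y^f_t-Y^f_t|\le Cn^{-\kappa'}+2P\big(\|X\|_{1/3}>n^{1/6}\big)\le Cn^{-\kappa'} .
$$
All inputs in (6) are bounded by $\pi/2$, so the size bound holds on all of them. Choose $n=\operatorname{poly}(1/\varepsilon)$.

The case $t=0$ shows that $f\mapsto Y_0^f$ is $\mathcal O_\infty$-computable. Theorem 3(i) gives the last assertion. ∎

### 7.5 Encoding Interactive Proofs in a Double Average

The volatility controller will act as the prover. It writes bits into rapidly oscillating time averages of $X$, and Brownian increments supply the verifier's coins.

#### 7.5.1 Technical Lemmata

**Lemma 5 (A quadratic game).** *Fix $O\in\mathsf{PSPACE}$. For each $p$ there are positive integers $H,Q\le\operatorname{poly}(p)$ and a set $R\subseteq\{1,\ldots,H\}$ with the following property. From $u\in\{0,1\}^p$ one computes in polynomial time a multilinear polynomial $q$ of degree at most two. It is nonnegative on $\{\pm1\}^H$, and the moduli of its coefficients sum to at most $Q$. Put $q_H=q$. Obtain $q_{i-1}$ from $q_i$ by averaging over the last sign if $i\in R$, and minimizing over it otherwise. Then $q_0=0$ if $u\in O$, and $q_0\ge2/3$ otherwise.*

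*Proof.* List the bits of the protocol in (F3) in order, and let $R$ be the positions of the coins. Append one prover bit for each gate of an AND/NOT circuit for the verifier's decision. In $\{0,1\}$ variables, add the following penalties:

- $xy-2(x+y)z+3z$ for each gate $z=x\wedge y$;
- $(x+z-1)^2$ for each gate $z=\neg x$;
- $1-z$ for the output $z$.

Each is a nonnegative integer that vanishes exactly when its constraint holds. The minimal total penalty is thus zero on accepted transcripts and at least one on rejected ones. Change to sign variables and replace their squares by one. ∎

Choose $\kappa_0\in(0,1)$ such that
$$
\zeta(y)=\frac{(\cos y-\kappa_0)_+}{\underline\sigma^2}-\frac{(\kappa_0-\cos y)_+}{\overline\sigma^2}
$$
has mean zero over a period. This is possible because the mean is continuous in $\kappa_0$, negative at $1$, and positive at $0$, since $\underline\sigma<\overline\sigma$. Put $\gamma(y)=\underline\sigma^2$ if $\cos y>\kappa_0$, and $\gamma(y)=\overline\sigma^2$ otherwise. Then
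$$
\cos y-\kappa_0=\gamma(y)\zeta(y)\le\nu\,\zeta(y)\qquad\text{for all }\nu\in[\underline\sigma^2,\overline\sigma^2]. \tag{12}
$$

**Lemma 6 (Writing a bit).** *Let $I\subset[0,1]$ be an interval of length $h$, let $M\ge h^{-1/2}$, and put*
$$a=\frac1{\kappa_0h}\int_I\cos(MX_t)\,dt.$$
*Under every $P\in\mathcal P$, we have $\|a-\varpi(a)\|_2\le C/(M\sqrt h)$. If a sign $\beta$ is known at the start of $I$ and*
$$
d\langle X\rangle_t=\gamma\big(MX_t+(1-\beta)\pi/2\big)\,dt\quad\text{on }I, \tag{13}
$$
*then $\|a-\beta\|_2\le C/(M\sqrt h)$.*

*Proof.* For $b=\pm1$, set
$$e_b=\frac1{\kappa_0h}\int_I\zeta\big(MX_t+(1-b)\pi/2\big)\,d\langle X\rangle_t.$$
By (12), $ba-1\le e_b$. Under (13), equality holds for $b=\beta$.

Since $\zeta$ is continuous with mean zero, $\zeta=\chi''$ for a periodic $C^2$ function $\chi$. Itô's formula for $\chi(MX_t+(1-b)\pi/2)$ and the Itô isometry give
$$\|e_b\|_2\le\frac Ch\Big(\frac1{M^2}+\frac{\sqrt h}M\Big)\le\frac C{M\sqrt h}.$$
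Both errors in the statement are at most $|e_1|+|e_{-1}|$. ∎

#### 7.5.2 The Hard Terminal Conditions

**Proposition 7.** *Fix $s\ge1$ and $O\in\mathsf{PSPACE}$. For each $p$ there are $\lambda\ge1/\operatorname{poly}(p)$ and a uniformly effective family $(f_u)_{u\in\{0,1\}^p}$ in $\mathbb B_s$ such that*
$$V(f_u)\ge-\lambda/24\quad\text{if }u\in O,\qquad V(f_u)\le-\lambda/2\quad\text{if }u\notin O.$$

*Proof.* Take the game of Lemma 5. Let $\mathcal Z$ be a standard Gaussian variable, and put
$$
\mu=\mathbb E|\mathcal Z|,\qquad\Lambda=12HQ^2,\qquad\eta=\frac1{144(Q+\Lambda H)},
$$
$$
\mathfrak c(a,\xi)=q(a)+\Lambda\sum_{i\in R}(\mu-a_i\xi_i).
$$
For $h\le1/(2H+1)$, let $I_i=[(2i-2)h,(2i-1)h]$ and $I_i'=[(2i-1)h,2ih]$. Define
$$
\xi_i=\frac{X_{(2i-1)h}-X_{(2i-2)h}}{\overline\sigma\sqrt h},\qquad a_i=\frac1{\kappa_0h}\int_{I_i'}\cos(MX_t)\,dt .
$$
Given the past at the start of $I_i$, the variable $\xi_i$ is the terminal value of a continuous martingale starting at zero with bracket at most one. By time change and optional stopping, it is conditionally dominated by $\mathcal Z$ in convex order. In particular, $\|\xi_i\|_2\le1$ and $\|\xi_i\|_4\le3^{1/4}$.

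**Step 1: a smooth double average.** Fix a piecewise polynomial $C^s$ probability density $\varrho$ supported in $[0,1]$. For $\tau\le h$, put $\varrho_\tau=\tau^{-1}\varrho(\cdot/\tau)$, and define
$$
\widetilde a_i=\frac1{\kappa_0h}\int_0^1(\mathbf 1_{I_i'}*\varrho_\tau)(t)\cos\big(M\varpi(X_t)\big)\,dt,
$$
$$
\widetilde\xi_i=\frac1{\overline\sigma\sqrt h}\int_0^1\big[\varrho_\tau(t-(2i-1)h)-\varrho_\tau(t-(2i-2)h)\big]\varpi(X_t)\,dt .
$$
Let $E$ be the event that $X$ leaves $[-1,1]$ before time $(2H+1)h$. Doob's inequality gives $P(E)\le CHh$. Using $\|\mathbf 1_{I_i'}*\varrho_\tau-\mathbf 1_{I_i'}\|_{L^1}\le2\tau$ and the fact that $\varpi$ is nondecreasing and $1$-Lipschitz, we obtain
$$
\|\widetilde a_i-a_i\|_2\le\frac2{\kappa_0}\Big(\frac\tau h+P(E)^{1/2}\Big),\qquad\|\widetilde\xi_i-\xi_i\|_2\le2\sqrt{\frac\tau h}+\|\xi_i\|_4P(E)^{1/4}.
$$
Choose $h$, then $\tau$, then $M$, so that these bounds and those in Lemma 6 are at most $\eta$. We can take $h^{-1},\tau^{-1},M\le\operatorname{poly}(p)$, independently of $P$ and $u$.

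Each of $1,\widetilde a_i,\widetilde\xi_i$ has the form $\int_0^1g(t,\varpi(X_t))\,dt$. Since $\mathfrak c$ is quadratic,
$$
\mathfrak c(\widetilde a,\widetilde\xi)=\int_0^1\!\!\int_0^1F_u\big(t,t',\varpi(X_t),\varpi(X_{t'})\big)\,dt\,dt'
$$
for a uniformly effective family with $\|F_u\|_{C^s}\le\operatorname{poly}(p)$ on a cube containing $\mathcal D$. The fixed real constants are hard-wired to the required precision. Choose $\lambda\ge1/\operatorname{poly}(p)$ so that $f_u=-\lambda F_u\in\mathbb B_s$ for all $u$. Then
$$V(f_u)=-\lambda\inf_{P\in\mathcal P}\mathbb E_P\mathfrak c(\widetilde a,\widetilde\xi).$$

Perturbing two factors of $L^2$ norm at most one, each by at most $2\eta$ in $L^2$, changes their product by at most $6\eta$ in $L^1$. Hence, whenever $|a_i'|\le1$ and $\|a_i-a_i'\|_2\le\eta$ for all $i$,
$$
\mathbb E_P\big|\mathfrak c(\widetilde a,\widetilde\xi)-\mathfrak c(a',\xi)\big|\le6(Q+\Lambda H)\eta=\frac1{24}. \tag{14}
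$$

**Step 2: the case $u\in O$.** On $I_i$, use volatility $\overline\sigma$, so that $\xi_i$ is standard Gaussian and independent of the past. Put $\beta_i=\operatorname{sgn}\xi_i$ if $i\in R$, and let $\beta_i$ be a minimizing move otherwise. On $I_i'$, use the feedback (13) with $\beta=\beta_i$. After time $2Hh$, use volatility $\overline\sigma$.

The feedback equations have weak solutions by time change of Brownian motion, since $\gamma$ is measurable and bounded above and away from zero. Concatenating them gives a law $P\in\mathcal P$.

The signs $\beta_i$, for $i\in R$, are fair coins, so $\mathbb Eq(\beta)=q_0=0$. Also $\mathbb E[\beta_i\xi_i]=\mu$ for $i\in R$. Therefore $\mathbb E\mathfrak c(\beta,\xi)=0$. Lemma 6 and (14), with $a'=\beta$, give $\mathbb E_P\mathfrak c(\widetilde a,\widetilde\xi)\le1/24$.

**Step 3: the case $u\notin O$.** Fix any $P\in\mathcal P$ and put $a_i'=\varpi(a_i)$. Using independent uniform variables, draw signs $\beta_i$ that are conditionally independent given $X$, with conditional means $a_i'$. Since $q$ is multilinear,
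$$\mathbb E\mathfrak c(a',\xi)=\mathbb E\mathfrak c(\beta,\xi).$$
Let $\mathcal H_i$ be generated by $X$ up to time $2ih$ and the first $i$ uniform variables. Write $q_i$ for $q_i(\beta_1,\ldots,\beta_i)$.

If $i\notin R$, then $q_i\ge q_{i-1}$.

If $i\in R$, then $q_i=q_{i-1}+g_i\beta_i$, where $g_i$ is $\mathcal H_{i-1}$-measurable and $|g_i|\le Q$. Thus
$$
q_i-q_{i-1}+\Lambda(\mu-\beta_i\xi_i)=\Lambda\big(\mu-\beta_i(\xi_i-g_i/\Lambda)\big)\ge\Lambda\big(\mu-|\xi_i-g_i/\Lambda|\big). \tag{15}
$$
The even function $y\mapsto\mathbb E|\mathcal Z-y|$ has second derivative at most one, so it is bounded by $\mu+y^2/2$. Adjoining the independent uniform variables preserves the conditional convex order. Hence the right side of (15) has expectation at least $-Q^2/(2\Lambda)$. Summing over $i$ gives
$$
\mathbb E\mathfrak c(\beta,\xi)\ge q_0-\frac{HQ^2}{2\Lambda}\ge\frac23-\frac1{24}.
$$
Lemma 6 and (14) now yield $\mathbb E_P\mathfrak c(\widetilde a,\widetilde\xi)\ge7/12>1/2$ for every $P$. ∎

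#### 7.5.3 Completion of the Proof of Theorem 2

Fix $O\in\mathsf{PSPACE}$ and take $\lambda$ and $f_u$ from Proposition 7. Choose $C$ so that $(2p)^{-C}\le\lambda/8$ for all $p\ge1$. Given a network $\Gamma$ as in the quantitative statement, Proposition 4 computes $\Gamma(f_u)(0)$ within $\lambda/16$ by an $O'$-circuit of size $\operatorname{poly}(p,S)$, with $O'\in\mathcal O_k$.

The computed value is at least $-11\lambda/48$ if $u\in O$, and at most $-5\lambda/16$ otherwise. Comparing it with $-\lambda/4$ decides $O$. This proves the quantitative statement and (a)⇒(b).

Assume (b), and let $\mathcal G$ be as in (c). By Theorem 3(ii), it is $\mathcal O_\infty$-computable. Replace each PSPACE gate by a polynomial-size circuit with gates from one language in $\mathcal O_k$. Theorem 3(i) then gives (c).

Finally, $V$ is $1$-Lipschitz on $\mathbb B$. By Theorem 1 and Section 5.2, it has polynomial scaling at Green depth $\infty$. Applying (c) and restricting to $\mathbb B_s$ gives (a). ∎
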